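# A SHORT PROOF THAT THE SYMMETRIC FIBONACCI SEARCH IS THE UNIQUE OPTIMAL STRATEGY

Claude

*Autonomous unpublished manuscript*

The peak of a unimodal function can be confined to a small interval by comparing a few of its values, and it is natural to ask where these should be taken. Kiefer [1] showed that the minimax answer is governed by the Fibonacci numbers, and Johnson [2] found another proof. For evaluations that must be kept a fixed distance apart, Oliver and Wilde [3] introduced the symmetric Fibonacci search. Avriel and Wilde [4] proved that, when ties are excluded, it is optimal and is the only optimal strategy (up to a reflection). These proofs, like the related work in [5,6], proceed by recursion on the interval that is *kept*. The present note proves the theorem of [4] by bounding the piece that is *removed* at each step. One inequality is then enough: summing it gives optimality, and the case of equality gives uniqueness.

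Call $y$ unimodal on $[a,b]$ if it increases strictly up to a point $x^*$ and decreases strictly after it. Take the required length of the final interval as the unit, and let the separation $\delta$ satisfy $0<\delta\le 1/2$, as in [4]. A strategy $S(n,\delta)$ evaluates $y$ at points $x_1,\dots,x_n$ of $[a,b]$, any two at least $\delta$ apart, each chosen in the light of the values already found.

Let $m_k$ be the best of the first $k$ points. Let $\ell_k$ and $r_k$ be its nearest neighbors among them on the left and on the right, with $a$ or $b$ standing in for a missing neighbor. Then $x^*$ lies in the *current interval* $[\ell_k,r_k]$, and $[\ell_1,r_1]=[a,b]$. As in the theorem of [4], we exclude ties $y(x_{k+1})=y(m_k)$. A *run* is a sequence of points and values, free of ties, that the strategy produces on some unimodal function. The strategy is *successful* if $r_n-\ell_n\le 1$ in every run.

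A new point outside the current interval $[\ell,r]$ is worse than the best point and changes nothing. If the new point lies in $[\ell,r]$, let $u<v$ be the new point and the best point, in increasing order. The one with the larger value *wins*, and the interval becomes

$$(1)\qquad [\ell,v]\ \text{ if } u \text{ wins},\qquad\qquad [u,r]\ \text{ if } v \text{ wins}.$$

*Either point can win, whatever has been observed before.* Indeed, the observed values, read from left to right, rise to their maximum and then fall. Giving the new point a value slightly above or slightly below that maximum preserves this pattern, and a broken line through such values extends to a unimodal function on $[a,b]$. We may therefore build a run by choosing the winners one at a time.

Define

$$(2)\qquad D_{-1}=\delta,\qquad D_0=1-\delta,\qquad D_{j+1}=D_j+D_{j-1}.$$

All these numbers are at least $\delta$. For $n\ge1$ we have $D_n=F_{n+1}-F_{n-1}\delta$, where $F_0=0,\ F_1=1,\dots$ are the Fibonacci numbers. Since $D_1=1$, summing the recurrence gives

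$$(3)\qquad D_j=1+D_0+D_1+\dots+D_{j-2}\qquad (j\ge1).$$

The symmetric Fibonacci search on an interval of length $D_n$ is given by

$$(4)\qquad x_1=a+D_{n-1},\qquad x_{k+1}=\ell_k+r_k-m_k .$$

Its mirror image starts at $b-D_{n-1}$ and follows the same rule. For $n\ge 2$ this merely exchanges $x_1$ and $x_2$.

**Lemma:** If $b-a=D_n$, the symmetric Fibonacci search and its mirror image are successful $S(n,\delta)$ strategies.

**Proof:** We check that when $j$ evaluations remain, the best point divides the current interval into parts of lengths $D_j$ and $D_{j-1}$, in some order. This holds for $j=n-1$. If it holds for some $j\ge1$, the best point and the new point divide the interval into parts $D_{j-1},\,D_{j-2},\,D_{j-1}$. Each is at least $\delta$, so the separation is respected. One outer part is removed, which leaves $D_{j-1}$ and $D_{j-2}$ on the two sides of the winner. The final length is $D_0+D_{-1}=1$. ∎

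A tie would do this search no harm: $x^*$ then lies between the tied points, and either may be declared the winner. For $n=1$ the greatest possible starting length is plainly $D_1=1$, wherever $x_1$ is placed, so we turn to $n\ge2$.

**Theorem:** Let $n\ge2$ and $0<\delta\le1/2$, and let ties be excluded. If an $S(n,\delta)$ strategy on $[a,b]$ is successful, then

$$b-a\le D_n=F_{n+1}-F_{n-1}\delta .$$

If equality holds, the strategy is the symmetric Fibonacci search or its mirror image.

**Proof:** In any run of the strategy, let $c_j$ be the length removed from the current interval by the evaluation $x_{n-j}$, after which $j$ evaluations remain $(0\le j\le n-2)$. The final length is at most 1, so when $i$ evaluations remain $(0\le i\le n-1)$,

$$(5)\qquad r-\ell\le 1+c_0+\dots+c_{i-1}.$$

We claim that

$$(6)\qquad c_j\le D_j\quad\text{in every run.}$$

The reason is that a piece which one evaluation can remove can also survive that evaluation and the next.

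Assume (6) for all smaller indices. If $x_{n-j}$ falls outside the current interval, then $c_j=0$. Otherwise we may suppose, by symmetry, that $v$ wins in (1), so that $c_j=u-\ell$. Consider a second run, identical up to this evaluation, in which $u$ wins instead and leaves $[\ell,v]$.

If $j=0$, this interval is final, and $c_0\le 1-(v-u)\le1-\delta=D_0$.

If $j\ge1$, then $u$ is compared with the next point. Should that point fall in $[\ell,v]$, let the left one of the two win. Whether it falls there or not, the interval still contains $[\ell,u]$, and now $j-1$ evaluations remain. Applying (5) and the induction hypothesis to the second run gives

$$c_j=u-\ell\le 1+D_0+\dots+D_{j-2}=D_j .$$

This proves (6).

Now (5) with $i=n-1$, together with (6) and (3), yields

$$(7)\qquad b-a\ \le\ 1+c_0+\dots+c_{n-2}\ \le\ 1+D_0+\dots+D_{n-2}\ =\ D_n .$$

If $b-a=D_n$, then (7) forces $c_j=D_j>0$ for every $j$ in every run. Thus each new point falls in the current interval and, since either point can win,

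$$(8)\qquad u-\ell=D_j=r-v .$$

Hence $u+v=\ell+r$, which is the rule for $x_{k+1}$ in (4). For $j=n-2$, (8) also shows that $x_1$ is either $b-D_{n-2}=a+D_{n-1}$ or $a+D_{n-2}=b-D_{n-1}$. ∎

By comparison, the proof in [4] uses four inequalities, numbered (16), (17), (18) and (20) there. Each comes from regarding the rest of the search as a new strategy on a subinterval, and uniqueness is passed along from one subinterval to the next. Here the strategy and its starting interval stay fixed, and the induction concerns (6) alone. Uniqueness needs no induction, because (7) determines every step of every run at once. Evaluations outside the current interval, which [4] does not discuss, are covered as well.

## ACKNOWLEDGEMENT

The theorem is due to Avriel and Wilde [4], and the Lemma is in substance theirs. The observation that an end piece can outlast two evaluations lies behind their inequality (18) and, as I recall them, the earlier proofs [1,2]. What is offered here is its use at every step of every run, so that the whole theorem follows from the sum (7). I have not found this argument in the literature.
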